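# Permutation Tests Generically Miss the Optimal Two-Sample Error Exponent on Finely Subdivided Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed alphabet, thresholding a divergence between two empirical distributions gives the best type II error exponent for the two-sample problem. We determine how large the alphabet can become before this fails. Our alternatives come from a fixed pair of distinct positive distributions by splitting each letter into equally likely symbols, with worst-case labels. The two samples have comparable sizes and total size $N$. While the number of symbols is $o(N)$, a divergence test remains optimal. When it is proportional to $N$, tests based on $f$-divergences are strictly suboptimal for every pair. Our main result is that, for almost every pair, no other statistic repairs this if the test is calibrated by permutation. We compute the best exponent of permutation tests, a class that contains all unbiased tests. For almost every pair it is strictly exceeded by one explicit test that is valid at every sample size and knows neither the pair nor the alphabet size. If the alphabet size is known, an example shows that the ratio of the exponents is unbounded.

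## 1 Introduction

Given independent i.i.d. samples $X^n$ and $Y^m$ on an alphabet of size $d$, the two-sample problem asks us to decide between
$$
\begin{aligned}
H_0&:\ \text{the two samples have the same distribution},\\
H_1&:\ \text{their distributions differ}.
\end{aligned}
$$
Put $N=n+m$ and let $n/N\to w\in(0,1)$. For fixed $d$, Grootveld, Chen and Gandikota [1] showed that thresholding the relative entropy between the empirical distributions, in the manner of Hoeffding [2], is optimal against every pair $(P,Q)$. Its type II error exponent is
$$
E_0=(1-w)D_w(P\|Q)=-\ln\sum_j p_j^wq_j^{1-w}.
$$
This exponent was found earlier by Zhu et al. [3]. Harsha, Ravi and Koch [4] showed, for $n=m$, that any smooth divergence attains it.

On a large alphabet the usual way to choose a threshold is to permute the pooled observations. Several results support this practice. Every unbiased test is a permutation test [5]. Permutation tests match the large-sample power of standard parametric tests [6], and they attain minimax separation rates for multinomial two-sample problems [7].

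Error exponents on growing alphabets have mostly been studied for one sample. Barron [8] showed that uniformly exponential error decay requires $d=O(N)$, and Huang and Meyn [9] treated uniformity testing when $N=o(d)$. For $d$ proportional to $N$, Dang et al. [10] found the minimax exponent of identity testing, with a Poisson sample size, in a limit where each letter is subdivided. We use the same limit. Chen and Wang [11] found the exponent for testing two simple hypotheses from unlabeled heterogeneous observations. Our variational formulas are analogues of theirs, with symbol counts as the observations.

In this work we ask how far the conclusion of [1] extends when a fixed pair of positive distributions is subdivided and the labels are unknown. It survives for $d=o(N)$. For $d$ proportional to $N$ it fails in three ways:

- No test attains $E_0$.
- For every pair, tests based on $f$-divergences fall strictly below the optimal exponent.
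- For almost every pair, so do all permutation tests.

The last statement is the main result, and we know of no earlier result of this kind. A permutation test conditions on the pooled counts. Under an i.i.d. null, the histogram of these counts must be close to a Poisson mixture. We show that the histogram responsible for most type II errors of the best permutation test is generically not one.

The distinction between testing exchangeability and testing the i.i.d. property has been studied by Vovk [12]. We also use fingerprints [13, 14], the fitting of expected fingerprints [15], permanent bounds for their probabilities [16], moment constraints on Poisson mixtures [17], and Mellin transforms for detecting periodic fluctuations [18].

## 2 Problem Formulation

### 2.1 Notation and Preliminaries

Logarithms are natural, $\mathbb N=\{0,1,\dots\}$ and $\bar w=1-w$. The set of distributions on $[d]=\{1,\dots,d\}$ is $\mathcal P^d$. Entropy and relative entropy are $H$ and $D$. For $z=(x,y)\in\mathbb N^2$, let $|z|=x+y$.

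Write $\pi_t$ for the Poisson law with mean $t$. A *Poisson mixture* is a law $\int\pi_t\,dG(t)$. For a law $\nu$ on $\mathbb N$, define
$$
\nu^\sharp(x,y)=\nu(x+y)\binom{x+y}{x}w^x\bar w^{\,y}.
$$

We call $(g_k)_{k\ge1}$ a *moment sequence* if $g_k=\int t^{k-1}dM(t)$ for a finite positive measure $M$ on $[0,\infty)$. Multiplying $g_k$ by $c\,t_0^k$, with $c,t_0>0$, preserves this property. If $\nu$ is a Poisson mixture, then $(k!\,\nu(k))_{k\ge1}$ is a moment sequence.

Let $z_i=(x_i,y_i)$ count the occurrences of symbol $i$ in the two samples. The numbers $|z_i|$ are the *pooled counts*. The *fingerprint* is $\Phi(z)=\#\{i:z_i=z\}$, and we use the same name for $\hat\mu=\Phi/d$. The *pooled histogram* is $\hat\nu(k)=\hat\mu\{|z|=k\}$. For functions on $\mathbb N^2$, $\|\cdot\|$ denotes the supremum norm over $z\ne0$.

We will use the following result.

**Theorem 1 (Egorychev, Falikman [19]).** *The permanent of a $d\times d$ doubly stochastic matrix is at least $d!/d^d$.*

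### 2.2 Two-Sample Problem on a Subdivided Alphabet

Fix $\varepsilon\in(0,1)$, $K\ge2$, and distinct $P,Q\in\mathcal P^K$ with positive entries. Put $a_j=Kp_j$ and $b_j=Kq_j$. Let $d$ be a multiple of $K$. A *labeling* is a map $\sigma:[d]\to[K]$ that takes each value $d/K$ times. It defines
$$
P_\sigma(i)=a_{\sigma(i)}/d,\qquad Q_\sigma(i)=b_{\sigma(i)}/d,\qquad \mathbb P_\sigma=P_\sigma^n\times Q_\sigma^m .
$$
Subdivision leaves $E_0$ unchanged. Except in Proposition 2, we let $d\to\infty$ with
$$
n/N\to w\in(0,1),\qquad N/d\to s\in(0,\infty).\tag{1}
$$

A test $A:[d]^N\to[0,1]$ gives the probability of accepting $H_0$. It has *level $\varepsilon$* if its type I error is at most $\varepsilon$ for every common distribution $F\in\mathcal P^d$. It may depend on $P$, $Q$ and $d$, but not on $\sigma$. Define
$$
\beta(A)=\max_\sigma\mathbb E_\sigma[A],\qquad
\underline E(A)=\liminf\frac{-\ln\beta(A)}N,\qquad
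\overline E(A)=\limsup\frac{-\ln\beta(A)}N .
$$
For a test that ignores the names of the symbols, every labeling gives the same error.

We study two classes of tests.

A *permutation test* of level $\varepsilon$ is one whose null rejection probability, given the pooled counts, is always at most $\varepsilon$. Every unbiased test of level $\varepsilon$ has this property [5]. Indeed, by continuity its rejection probability equals $\varepsilon$ for every $F$, and one compares coefficients of the resulting homogeneous polynomials in $F$.

A *divergence test* is any function of $\hat\nu$ and of the values of all $f$-divergences between the empirical distributions $\hat P_{X^n}$ and $\hat Q_{Y^m}$. This covers the statistic of [1] and the Jensen–Shannon, Pearson, Hellinger and total variation statistics. The threshold may be fixed, or chosen by permutation or by the pooled bootstrap.

## 3 Results

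### 3.1 Error Exponents

Neither restriction costs anything while the alphabet is small compared with the sample.

**Proposition 2.** *Suppose that $n/N\to w\in(0,1)$ and $d=o(N)$. The test that accepts when*
$$
\|\hat P_{X^n}-\hat Q_{Y^m}\|_1\le\varepsilon^{-1}\sqrt{dN/(nm)}
$$
*is a divergence test and a permutation test of level $\varepsilon$. Its exponent is $E_0$, and no level-$\varepsilon$ test has a larger one.*

The proof is in Appendix B.

We now turn to the regime (1). Let $V=\{v\in\mathbb R^K:\sum_jv_j=0\}$. For $v\in V$ and a law $\mu$ on $\mathbb N^2$ with finite mean, set
$$
\zeta_v(x,y)=\frac1K\sum_je^{v_j}a_j^xb_j^y,\qquad
\Gamma(\mu)=\min_{v\in V}\int\ln\zeta_v\,d\mu,\qquad
J(\mu)=D(\mu\|\pi_s^\sharp)-\Gamma(\mu).
$$
Define
$$
\begin{aligned}
E_{\rm perm}&=\tfrac1s\min\{J(\nu^\sharp):\nu\text{ has mean }s\},\\
E_{\rm opt}&=\tfrac1s\min\{J(\nu^\sharp):\nu\text{ is a Poisson mixture with mean }s\}.
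\end{aligned}
$$

Our tests compare the fingerprint with
$$
\bar\Phi_{\rm split}(x,y)=d\,\hat\nu(x+y)\binom{x+y}{x}\Big(\frac nN\Big)^x\Big(\frac mN\Big)^y
\qquad\text{or}\qquad
\bar\Phi_F(x,y)=\sum_i\pi_{nf_i}(x)\,\pi_{mf_i}(y).
$$
With $r=3\sqrt N/\varepsilon$, they are as follows.

- $T_{\rm perm}$ accepts if $\|\Phi-\bar\Phi_{\rm split}\|\le r$.
- $T_d$ accepts if $\|\Phi-\bar\Phi_F\|\le r$ for some $F\in\mathcal P^d$.
- $T_\infty$ accepts if $\|\Phi-\bar\Phi_F\|\le r$ for some distribution $F$ on $\mathbb N$.

None of these tests uses $P$ or $Q$, and $T_\infty$ does not use $d$.

**Theorem 3 (Exponents).** *Assume (1).*

*(a) Every sequence of level-$\varepsilon$ permutation tests has $\overline E\le E_{\rm perm}$. The test $T_{\rm perm}$ belongs to this class and attains $E_{\rm perm}$. If $L_k(v)=\mathbb E\ln\zeta_v(\xi,k-\xi)$ with $\xi\sim\mathrm{Bin}(k,w)$, then*
$$
E_{\rm perm}=-\frac1s\min_{v\in V,\ \theta\in\mathbb R}\ \ln\sum_k\pi_s(k)\,e^{\theta(k-s)+L_k(v)}.\tag{2}
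$$

*(b) Every sequence of level-$\varepsilon$ tests has $\overline E\le E_{\rm opt}$. The test $T_d$ has level $\varepsilon$ and attains $E_{\rm opt}$. Moreover, $E_{\rm opt}<E_0$.*

The proof is in Appendix C.

### 3.2 Permutation Tests

Order the letters so that $p_1^wq_1^{\bar w}$ is the largest of the numbers $p_j^wq_j^{\bar w}$. For $j\ge2$, put
$$
A_j=\frac{p_j}{p_1},\qquad B_j=\frac{q_j}{q_1},\qquad \lambda_j=\ln\frac{A_j}{B_j},\qquad h_j(t)=t\ln A_j+(1-t)\ln B_j .
$$
Thus $h_j(w)\le0$. If $h_j$ changes sign in $(0,1)$, let $\alpha_j$ be its zero and let $\eta_j=\ln\frac{\alpha_j\bar w}{(1-\alpha_j)w}$. Write $I(t)=t\ln\frac tw+(1-t)\ln\frac{1-t}{\bar w}$.

We call $(P,Q)$ *generic* if the following conditions hold.

- **(G1)** For every $j\ge2$, we have $h_j(w)<0$, and $1,A_j,B_j$ are distinct.
- **(G2)** The $2(K-1)$ numbers $\phi_j=wA_j+\bar wB_j$ and $\psi_j=wA_j^2+\bar wB_j^2$ are distinct.
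- **(G3)** For those $j$ where $\alpha_j$ is defined, $\alpha_j$ is irrational, $\eta_j/\lambda_j$ is not an integer, and the values $I(\alpha_j)$ are distinct.

For each $w$, Lebesgue-almost every pair is generic. To see this, note that the pairs $(\ln A_j,\ln B_j)$ form smooth coordinates, and that each may be replaced by $(\alpha_j,\lambda_j)$ where $\alpha_j$ is defined. Every failure then lies in one of countably many zero sets of nonzero analytic functions. One generic example for $w=1/2$ is $P=(1/3,2/3)$, $Q=(3/4,1/4)$.

We call the pair *tied* if $h_j(w)=0$ and $\lambda_j\ne0$ for some $j\ge2$.

**Theorem 4 (Suboptimality of permutation tests).** *The test $T_\infty$ has level $\varepsilon$ for all sample sizes and on every countable alphabet. Under (1), $\underline E(T_\infty)\ge E_{\rm perm}$ for every pair. If the pair is generic or tied, then for every $s\in(0,\infty)$,*
$$
E_{\rm perm}<\underline E(T_\infty)\le E_{\rm opt}.
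$$

The proof is in Appendix D.

For these pairs, every permutation test has a worst-case type II error exponentially larger than that of $T_\infty$. This holds even if the permutation test is designed with knowledge of $P$, $Q$ and $d$. In particular, it holds for every unbiased test.

### 3.3 Divergence Tests

Under (1), the statistic of [1] is infinite with probability tending to one when both samples are uniform, because a positive fraction of the symbols appear only in $X^n$. The next theorem shows that another $f$-divergence, or another valid threshold, cannot restore optimality. It has no exceptional pairs.

**Theorem 5 (Suboptimality of divergence tests).** *Assume (1). For all distinct positive $P,Q$ there is $\delta=\delta(P,Q,w,s)>0$ such that every sequence of level-$\varepsilon$ divergence tests has $\overline E\le E_{\rm opt}-\delta$.*

The proof is in Appendix E.

### 3.4 An Example

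The following pair is a two-sample version of Paninski's construction [20]. It is tied, so Theorem 4 applies to it.

**Proposition 6.** *Let $w=1/2$, $P=(\frac{1+\gamma}2,\frac{1-\gamma}2)$ and $Q=(\frac{1-\gamma}2,\frac{1+\gamma}2)$, where $\gamma=\tanh\tau\in(0,1)$. Then $E_0=\ln\cosh\tau$ and*
$$
E_{\rm opt}=E_0-\frac1s\,\mathbb E\ln\cosh\big(\tau(U-U')\big)\ \ge\ \frac{se^{-s}}4\ln\frac1{1-\gamma^4},
$$
*where $U,U'$ are independent with law $\pi_{s/2}$. If $s\le1$, then $E_{\rm perm}\le1$, so $E_{\rm opt}/E_{\rm perm}\to\infty$ as $\gamma\to1$.*

The proof is in Appendix F.

## 4 Conclusion

For subdivided alternatives with unknown labels, the Rényi exponent and the optimality of divergence tests persist for $d=o(N)$ and fail when $d$ is proportional to $N$. In the latter regime, permutation calibration itself lowers the exponent for almost every pair.

The result has three limitations. We have not shown that the exceptional null set in Theorem 4 is empty. We give no explicit lower bound on the gap for a general pair. Finally, $T_\infty$ relies on the observations being i.i.d., whereas permutation tests need only exchangeability.

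## References

[1] A. Grootveld, B. Chen, V. Gandikota, "Asymptotically optimal tests for one- and two-sample problems," arXiv:2601.11727, 2026.

[2] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, 1965.

[3] S. Zhu, B. Chen, Z. Chen, P. Yang, "Asymptotically optimal one- and two-sample testing with kernels," *IEEE Trans. Inf. Theory*, 2021.

[4] K. V. Harsha, J. Ravi, T. Koch, "Second-order asymptotics of two-sample tests," arXiv:2601.09196, 2026.

[5] E. L. Lehmann, J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed., Springer, 2005, Chapters 4–5.

[6] W. Hoeffding, "The large-sample power of tests based on permutations of observations," *Ann. Math. Statist.*, 1952.

[7] I. Kim, S. Balakrishnan, L. Wasserman, "Minimax optimality of permutation tests," *Ann. Statist.*, 2022.

[8] A. R. Barron, "Uniformly powerful goodness of fit tests," *Ann. Statist.*, 1989.

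[9] D. Huang, S. Meyn, "Generalized error exponents for small sample universal hypothesis testing," *IEEE Trans. Inf. Theory*, 2013.

[10] T. Dang, W. McKelvie, P. Valiant, H. Wang, "Improving Pearson's chi-squared test: hypothesis testing of distributions – optimally," arXiv:2310.09408, 2023.

[11] W.-N. Chen, I-H. Wang, "Anonymous heterogeneous distributed detection: optimal decision rules, error exponents, and the price of anonymity," *IEEE Trans. Inf. Theory*, 2019.

[12] V. Vovk, "Randomness, exchangeability, and conformal prediction," arXiv preprint, 2025.

[13] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White, "Testing that distributions are close," *FOCS*, 2000.

[14] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, "Competitive closeness testing," *COLT*, 2011.

[15] G. Valiant, P. Valiant, "Estimating the unseen: improved estimators for entropy and other properties," *J. ACM*, 2017.

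[16] N. Anari, M. Charikar, K. Shiragur, A. Sidford, "The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood," *COLT*, 2021.

[17] B. G. Lindsay, *Mixture Models: Theory, Geometry and Applications*, IMS, 1995.

[18] P. Flajolet, X. Gourdon, P. Dumas, "Mellin transforms and asymptotics: harmonic sums," *Theoret. Comput. Sci.*, 1995.

[19] G. P. Egorychev, "The solution of van der Waerden's problem for permanents," *Adv. Math.*, 1981; D. I. Falikman, "Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix," *Math. Notes*, 1981.

[20] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, 2008.

## Appendix A. Preparatory Results

**Lemma 7.** *If both samples have a common distribution $F$ on a countable alphabet, then $\mathbb E\|\Phi-\bar\Phi_F\|\le3\sqrt N$. Conditionally on the pooled counts, $\mathbb E\|\Phi-\bar\Phi_{\rm split}\|\le2\sqrt N$.*

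*Proof.* For the first bound, replace the sample sizes by independent Poisson variables with means $n$ and $m$. The count pairs become independent, and the new fingerprint $\Phi'$ has mean $\bar\Phi_F$. Hence
$$
\mathbb E\|\Phi'-\mathbb E\Phi'\|^2\le\sum_{z\ne0}\operatorname{Var}\Phi'(z)\le\sum_{z\ne0}\mathbb E\Phi'(z)\le N .
$$
Adding or removing one observation changes each $\Phi(z)$ by at most one. The natural coupling therefore has $\mathbb E\|\Phi-\Phi'\|\le\sqrt n+\sqrt m$.

Given the pooled counts, the samples are obtained by ordering the observations at random and cutting after position $n$. Cut instead after an independent $\mathrm{Bin}(N,n/N)$ position. The count pairs again become independent, now with mean fingerprint $\bar\Phi_{\rm split}$, so the same variance bound holds. At most $\sqrt N$ observations change sample on average. ∎

Let $C=\max_j\max(|\ln a_j|,|\ln b_j|)$. Then
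$$
|\ln\zeta_v(z)-\ln\zeta_v(0)|\le C|z|,\qquad \ln\zeta_v(z)\ge\max_jv_j-\ln K-C|z| .\tag{3}
$$
Also, $\ln\zeta_v(z)$ is strictly convex in $v\in V$. So the minimizer in $\Gamma(\mu)$ exists and is unique, and it stays bounded when the mean of $\mu$ does. Moreover $\Gamma(\delta_0)=0$ and
$$
|\Gamma(\mu)-\Gamma(\mu')|\le C\sum_z|z|\,|\mu(z)-\mu'(z)| .\tag{4}
$$
With $\Lambda(\mu)=\int\ln(x!\,y!)\,d\mu$, we have
$$
D(\mu\|\pi_s^\sharp)=-H(\mu)+\Lambda(\mu)+s-\int\big(x\ln(ws)+y\ln(\bar ws)\big)\,d\mu .\tag{5}
$$

Let $\Omega(\mu)$ be the set of samples with $\hat\mu=\mu$. Let $\bar{\mathbb P}$ be the average of $\mathbb P_\sigma$ over all labelings. By symmetry, $\bar{\mathbb P}$ is constant on each $\Omega(\mu)$.

**Lemma 8.** *Under (1), there are $e^{o(d)}$ possible fingerprints. Uniformly over them,*
$$
\bar{\mathbb P}(\Omega(\mu))=e^{-dJ(\mu)+o(d)} .
$$

*Proof.* A fingerprint has at most $(N^{1/3}+1)^2$ atoms with $|z|\le N^{1/3}$, and at most $N^{2/3}$ other atoms. Listing the atoms and their masses gives the first claim. Next,
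$$
|\Omega(\mu)|=\frac{d!}{\prod_z(d\mu(z))!}\cdot\frac{n!\,m!}{\prod_z(x!\,y!)^{d\mu(z)}} .
$$
The first factor is $\exp(dH(\mu)+O(N^{2/3}\ln d))$. By Stirling's formula and (5),
$$
d^{-N}|\Omega(\mu)|=\exp\big(-dD(\mu\|\pi_s^\sharp)+o(d)\big).\tag{6}
$$

Fix $\omega\in\Omega(\mu)$, let $v$ attain $\Gamma(\mu)$, and put $R_{ij}=e^{v_j}a_j^{x_i}b_j^{y_i}/\zeta_v(z_i)$. Then $\sum_jR_{ij}=K$, and stationarity of $v$ gives $\sum_iR_{ij}=d$. Since $\sum_iv_{\sigma(i)}=0$ for every labeling,
$$
d^N\,\bar{\mathbb P}(\omega)\,e^{-d\Gamma(\mu)}=\operatorname{avg}_\sigma\prod_iR_{i\sigma(i)} .
$$

Repeating each column of $R/d$ exactly $d/K$ times gives a doubly stochastic matrix. By Theorem 1, the average is at least $1$. On the other hand, the products sum to $K^d$ over all maps $[d]\to[K]$, and at least $K^d(d+1)^{-K}$ of these maps are labelings. So the average is at most $(d+1)^K$. Combining these bounds with (6) proves the lemma. ∎

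Write $\mu_d\Rightarrow\mu$ if $\mu_d\to\mu$ pointwise and $\Lambda(\mu_d)\to\Lambda(\mu)<\infty$.

**Lemma 9.** *Let $\mu_d\to\mu$ pointwise, with bounded means. If $J(\mu_d)$ is bounded above, then the means converge to that of $\mu$ and $J(\mu)\le\liminf J(\mu_d)$. If $\mu_d\Rightarrow\mu$, then $\limsup J(\mu_d)\le J(\mu)$.*

*Proof.* Bounded means imply that $H(\mu_d)$ and $\Gamma(\mu_d)$ are bounded. By (5), $\Lambda(\mu_d)$ is bounded in both cases. Hence $|z|$ is uniformly integrable, the means converge, and $\Gamma(\mu_d)\to\Gamma(\mu)$ by (4). The first inequality follows from lower semicontinuity of $D$. The second follows from (5) and lower semicontinuity of $H$. ∎

**Corollary 10.** *Assume (1).*

*(a) Suppose that $A$ is a deterministic function of $\hat\mu$ and $\underline E(A)<\infty$. Then, along a subsequence, there are accepted fingerprints converging pointwise to a law $\mu$ with $\int|z|\,d\mu=s$ and $J(\mu)\le s\underline E(A)$.*

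*(b) Suppose that $\mu_d\Rightarrow\mu$ are fingerprints and that the average of $A$ over $\Omega(\mu_d)$ is bounded away from zero. Then $s\overline E(A)\le J(\mu)$.*

*Proof.* For (a), take the most likely accepted fingerprint along a subsequence realizing $\underline E(A)$. These laws have bounded means, so they are tight. Pass to a convergent subsequence and apply Lemmas 8 and 9.

For (b), we have $\beta(A)\ge\mathbb E_{\bar{\mathbb P}}[A]\ge c\,\bar{\mathbb P}(\Omega(\mu_d))$ for some $c>0$. Apply the same lemmas. ∎

## Appendix B. Proof of Proposition 2

Given the pooled counts, $x_i$ is hypergeometric with mean $|z_i|n/N$ and variance at most $|z_i|nm/N^2$. Therefore
$$
\mathbb E\sum_i\Big|\frac{x_i}n-\frac{y_i}m\Big|\le\sum_i\sqrt{\frac{|z_i|}{nm}}\le\sqrt{\frac{dN}{nm}} .
$$
Markov's inequality gives the conditional level.

Under $\mathbb P_\sigma$, applying $\sigma$ to the observations gives samples from $P$ and $Q$ on $[K]$. If the test accepts, their types are at distance $o(1)$. The method of types gives an exponent of at least
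$$
\min_{F\in\mathcal P^K}\{wD(F\|P)+\bar wD(F\|Q)\}=E_0,
$$
where the minimizer is $f_j\propto p_j^wq_j^{\bar w}$.

For the converse, take the subdivision $F_\sigma$ of this minimizer as the null. Its log-likelihood ratio against $\mathbb P_\sigma$ is $N(E_0+o(1))$ in probability. A change of measure gives $\beta\ge(1-\varepsilon-o(1))e^{-N(E_0+o(1))}$ for every level-$\varepsilon$ test. ∎

## Appendix C. Proof of Theorem 3

### C.1 Optimal Pooled Histograms

Let $\Psi(v,\theta)$ be the logarithm in (2). It is smooth, and (3) gives
$$
\Psi(v,\theta)\ge\max_jv_j-\ln K+s(e^{\theta-C}-1-\theta).
$$
So it has a minimizer $(v^*,\theta^*)$, with value $\Psi^*$. Define
$$
\nu^*(k)=\pi_s(k)\exp\big(\theta^*(k-s)+L_k(v^*)-\Psi^*\big).\tag{7}
$$
Stationarity in $\theta$ says that $\nu^*$ has mean $s$. Stationarity in $v$ says that $v^*$ minimizes the convex function $\sum_k\nu^*(k)L_k(v)$. Thus, for every $\nu$ with mean $s$,
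$$
J(\nu^\sharp)\ge D(\nu\|\pi_s)-\sum_k\nu(k)L_k(v^*)=D(\nu\|\nu^*)-\Psi^*,
$$
with equality at $\nu^*$. This proves (2), together with
$$
J(\nu^\sharp)\ge sE_{\rm perm}+D(\nu\|\nu^*).\tag{8}
$$

The minimum defining $E_{\rm opt}$ is finite, since $\pi_s$ is feasible. Mixing laws with mean $s$ are tight, so Lemma 9 shows that the minimum is attained. Denote a minimizer by $\nu^\circ=\int\pi_t\,dG(t)$. Both $\nu^*$ and $\nu^\circ$ have full support, and $\ln k!$ is integrable under both.

### C.2 Type I Error

Lemma 7 and Markov's inequality show that $T_d$ and $T_\infty$ have level $\varepsilon$, the latter on every countable alphabet. They also show that $T_{\rm perm}$ is a permutation test of level $\varepsilon$.

### C.3 Type II Error

We apply Corollary 10(a), noting that $r/d\to0$.

Every limit of fingerprints accepted by $T_{\rm perm}$ has the form $\nu^\sharp$. Hence $\underline E(T_{\rm perm})\ge E_{\rm perm}$.

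For $T_d$, put $t_i=Nf_i$, so that
$$
\frac{\bar\Phi_F(x,y)}d=\frac{(n/N)^x(m/N)^y}{x!\,y!}\cdot\frac1d\sum_ie^{-t_i}t_i^{x+y}.\tag{9}
$$
The laws $\frac1d\sum_i\delta_{t_i}$ have mean $N/d$ and are tight. Every limit of accepted fingerprints is therefore $\nu^\sharp$ for a Poisson mixture $\nu$. Hence $\underline E(T_d)\ge E_{\rm opt}$.

### C.4 Converse

Suppose that we have laws on samples with three properties:

- they are constant on each class $\Omega(\cdot)$;
- the test $A$ accepts with probability at least $1-\varepsilon$;
- $\hat\mu\Rightarrow\mu$ in probability.

Then there are fingerprints $\mu_d$ such that
$$
\mu_d\Rightarrow\mu,\qquad \operatorname{avg}_{\Omega(\mu_d)}A\ge(1-\varepsilon)/2\quad\text{for large }d.\tag{10}
$$
Corollary 10(b) gives $s\overline E(A)\le J(\mu)$. We construct such laws for each part of the theorem.

*Permutation tests.* Set $\nu_d(k)=\lfloor d\nu^*(k)\rfloor/d$ for $k\ge2$. Choose $\nu_d(1)$ to make the mean $N/d$, and $\nu_d(0)$ to make the mass one. Then $\nu_d\to\nu^*$ pointwise, so $\nu_d$ is a possible pooled histogram for large $d$.

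Take the uniform law on samples with this histogram. It is a mixture of null laws conditioned on the pooled counts, so a permutation test accepts with probability at least $1-\varepsilon$. By Lemma 7, $\hat\mu\to(\nu^*)^\sharp$ pointwise in probability. Since $\ln(x!\,y!)\le\ln(|z|!)$ and $\nu_d(k)\le\nu^*(k)$ for $k\ge2$, the values of $\Lambda$ converge as well. This proves (a).

*Arbitrary tests.* Let $t_i$ be the average of the quantile function of $G$ over $((i-1)/d,i/d]$. Put $f_i=t_i/(sd)$, so that $F\in\mathcal P^d$. Draw both samples from a common uniformly random relabeling of $F$. Since $\frac1d\sum_i\delta_{t_i}\to G$ weakly, Lemma 7 gives $\hat\mu\to(\nu^\circ)^\sharp$ pointwise in probability.

To control $\Lambda$, let $\varphi_c(x)=(\ln x!-c)^+$, an increasing convex function on $\mathbb N$. For large $d$ we have $nf_i\le t_i$. A binomial law is dominated in convex order by the Poisson law with the same mean, and $t\mapsto\int\varphi_c\,d\pi_t$ is increasing and convex. Therefore
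$$
\mathbb E\int\varphi_c(x)\,d\hat\mu\le\frac1d\sum_i\int\varphi_c\,d\pi_{t_i}\le\int\varphi_c\,d\nu^\circ .
$$
The right side tends to zero as $c\to\infty$, and the same bound holds for $y$. Hence $\hat\mu\Rightarrow(\nu^\circ)^\sharp$ in probability. This proves the converse in (b).

### C.5 Comparison with the Rényi Exponent

Let $F\in\mathcal P^K$ have $f_j\propto p_j^wq_j^{\bar w}$, and let $\nu=\frac1K\sum_j\pi_{sKf_j}$. Let $v$ attain $\Gamma(\nu^\sharp)$. The log-sum inequality gives
$$
J(\nu^\sharp)=\int\ln\frac{\nu^\sharp}{\pi_s^\sharp\,\zeta_v}\,d\nu^\sharp
\le\frac1K\sum_j\int\Big(s-sKf_j-v_j+x\ln\frac{f_j}{p_j}+y\ln\frac{f_j}{q_j}\Big)d\pi_{sKf_j}^\sharp=sE_0 .
$$
Equality would require the integrand to be independent of $j$ for every $(x,y)$. That would force $P=F=Q$. Hence $E_{\rm opt}<E_0$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Reduction to a Moment Problem

The level was established in C.2, so Theorem 3(b) gives $\underline E(T_\infty)\le E_{\rm opt}$.

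Let $\mu$ be the limit supplied by Corollary 10(a) for $T_\infty$. In (9), the measures $\frac1d\sum_it_i\delta_{t_i}$ have mass $N/d$, so a subsequence converges vaguely on $[0,\infty)$. The functions $t^{k-1}e^{-t}$ vanish at infinity. It follows that $\mu=\nu^\sharp$, where $\nu$ has mean $s$ and $(k!\,\nu(k))_{k\ge1}$ is a moment sequence. By (8),
$$
\underline E(T_\infty)\ge E_{\rm perm}+D(\nu\|\nu^*)/s .
$$
It remains to prove that $(k!\,\nu^*(k))_{k\ge1}$ is not a moment sequence when the pair is generic or tied.

By (7), $k!\,\nu^*(k)=c\,t_0^k\,e^{\Delta_k}$ for constants $c,t_0>0$, where
$$
\Delta_k=\mathbb E\ln\Big(1+\sum_{j\ge2}S_j\Big),\qquad S_j=u_jA_j^{\xi}B_j^{k-\xi}=u_je^{kh_j(\xi/k)},\qquad\xi\sim\mathrm{Bin}(k,w),
$$
and $u_j=e^{v_j^*-v_1^*}$. The argument below works for arbitrary positive $u_j$, which is why the exceptional set does not depend on $s$.

Suppose, for a contradiction, that
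$$
e^{\Delta_k}=\int t^{k-1}dM(t),\qquad k\ge1,\tag{11}
$$
for a finite positive measure $M$. Since $h_j(w)\le0$, the law of large numbers gives $\Delta_k=o(k)$. So $M$ is supported on $[0,1]$, and $e^{\Delta_k}\to M\{1\}<\infty$.

If the pair is tied at the letter $j$, then
$$
\Delta_k\ge\mathbb E\big(\ln u_j+\lambda_j(\xi-wk)\big)^+\to\infty,
$$
which is a contradiction.

From now on the pair is generic. All $S_j$ are exponentially small except on an event of exponentially small probability, and the logarithm is always $O(k)$. Thus $\Delta_k\to0$ and $M\{1\}=1$.

Let $\mathcal S$ be the vector space of sequences that have the form $r_k=\int t^{k-k_0}dM'(t)$ for $k\ge k_0$. Here $k_0$ is some integer, and $M'$ is a finite signed measure with compact support in $[0,\infty)$.

The sequence $(\Delta_k)$ belongs to $\mathcal S$. To see this, choose $k_0$ with $e^{\Delta_{k_0}}-1<1$, and let $M_0$ be the restriction of $t^{k_0-1}M$ to $[0,1)$. Then $M_0$ has mass less than one, and $e^{\Delta_k}-1=\int t^{k-k_0}dM_0$. The series of multiplicative convolutions $\sum_{l\ge1}(-1)^{l+1}M_0^{*l}/l$ converges in total variation and represents $\Delta_k$.

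**Lemma 11.** *Let $(r_k)\in\mathcal S$ be represented by $(k_0,M')$, and suppose that $r_k=O(\rho^k)$ with $\rho>0$. Then $y_k=r_k/\rho^k$ satisfies $\sum_k|y_{k+1}-y_k|<\infty$ and converges to $\rho^{-k_0}M'\{\rho\}$.*

*Proof.* For complex $z$ of large modulus,
$$
\int\frac{dM'(t)}{z-t}=\sum_{k\ge0}r_{k_0+k}\,z^{-k-1}.
$$
The right side is analytic on $|z|>\rho$. By Stieltjes inversion, $M'$ vanishes on $(\rho,\infty)$. Both claims follow because $(t/\rho)^k$ is monotone in $k$ and lies in $[0,1]$ when $0\le t\le\rho$. ∎

By (G1), there are two cases.

### D.2 No Sign Change: a Negative Atom

Suppose that $A_j,B_j<1$ for all $j\ge2$. Then $S=\sum_{j\ge2}S_j$ tends to zero uniformly in $\xi$. Expanding $\ln(1+S)$ to second order around $\mathbb ES=\sum_ju_j\phi_j^k$ gives
$$
e^{\Delta_k}=1+\sum_ju_j\phi_j^k-\tfrac12(1+o(1))\operatorname{Var}S .
$$
Since $A_j\ne B_j$,
$$
\operatorname{Var}S_j=u_j^2(\psi_j^k-\phi_j^{2k})\sim u_j^2\psi_j^k .
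$$
By (G2), $\psi=\max_j\psi_j$ is attained only once. Hence $\operatorname{Var}S\sim c\,\psi^k$ with $c>0$.

Apply Lemma 11 to $e^{\Delta_k}-1-\sum_ju_j\phi_j^k$, which is represented by $M-\delta_1-\sum_ju_j\phi_j\delta_{\phi_j}$ with $k_0=1$. This measure has a negative atom at $\psi$. But $\psi<1$, and $\psi$ differs from every $\phi_j$ by (G2). So $M\{\psi\}<0$, a contradiction.

### D.3 A Sign Change: an Oscillating Term

Suppose now that some $\alpha_j$ is defined. Number the letters so that $j=2$ minimizes $I(\alpha_j)$. Write $\alpha,\lambda,\eta,u$ for $\alpha_2,\lambda_2,\eta_2,u_2$, and put $\rho=e^{-I(\alpha)}$. Exchanging the two samples if necessary, assume that $\alpha>w$. Then $\lambda,\eta>0$ and $S_2=ue^{\lambda(\xi-k\alpha)}$.

Call a sequence *negligible* if it is a finite sum of terms $c\,\phi^k$ with $\phi>0$, plus $O(\rho_1^k)$ for some $\rho_1<\rho$.

**Step 1: the other letters are negligible.** Let $S'=\sum_{j\ge3}S_j$ and $W=\ln(1+S'/(1+S_2))$. Then
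$$
\Delta_k=\mathbb E\ln(1+S_2)+\mathbb EW,\qquad 0\le W\le S',\qquad W=O(k).
$$
We show that $\mathbb EW$ is negligible.

By (G1) and (G3), each $h_j$ with $j\ge3$ is negative on the interval $\{I\le I(\alpha)\}$. Choose $\delta>0$ so that all of them are at most $-2\delta$ on
$$
\mathcal I=\{t\in[0,1]:I(t)\le I(\alpha)+\delta\}.
$$
Choose $\alpha'\in(w,\alpha)$ with $I(\alpha')\ge I(\alpha)-\delta$, and let $\mathcal I'=\mathcal I\cap[0,\alpha']$. By the Chernoff bound, each of the events $\xi/k\notin\mathcal I$ and $\xi/k\in\mathcal I\setminus\mathcal I'$ contributes $O(k\rho^ke^{-\delta k})$ to $\mathbb EW$.

On $\mathcal I'$, all $S_j$ with $j\ge2$ are uniformly exponentially small. There we may replace $W$ by a Taylor polynomial in $(S_2,\dots,S_K)$ of sufficiently high fixed degree, with error $O(\rho^ke^{-\delta k})$. Every monomial contains some $S_j$ with $j\ge3$. So it is a constant multiple of $A^\xi B^{k-\xi}=e^{kh(\xi/k)}$, where $h$ is affine and $h\le-2\delta$ on $\mathcal I'$. With $\phi=wA+\bar wB$ and $w'=wA/\phi$,
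$$
\mathbb E\big[A^\xi B^{k-\xi}\,\mathbf 1\{\xi/k\in\mathcal I'\}\big]=\phi^k\Pr\big[\mathrm{Bin}(k,w')/k\in\mathcal I'\big].\tag{12}
$$

The rate function of this binomial law is $\tilde I=I+\ln\phi-h$. At each endpoint $t\ne0$ of $\mathcal I'$,
$$
\ln\phi-\tilde I(t)=h(t)-I(t)\le\ln\rho-\delta .
$$
By the Chernoff bound, (12) equals $\phi^k+O(\rho^ke^{-\delta k})$ if $w'\in\mathcal I'$, and it is $O(\rho^ke^{-\delta k})$ otherwise. Hence $\mathbb EW$ is negligible.

**Step 2: the second letter produces an oscillation.** Let $L=\lfloor\eta/\lambda\rfloor$, so that $L<\eta/\lambda<L+1$ by (G3). Define
$$
f(t)=\ln(1+t)-\sum_{l=1}^L\frac{(-1)^{l+1}t^l}l,\qquad g(x)=f(ue^{\lambda x})\,e^{-\eta x}.
$$
The function $g$ decays exponentially as $x\to\pm\infty$. Each $\mathbb ES_2^l$ has the form $c\,\phi^k$, so $\Delta_k-\mathbb Ef(S_2)$ is negligible.

The ratio of the $\mathrm{Bin}(k,w)$ and $\mathrm{Bin}(k,\alpha)$ probabilities at $x$ is $\rho^ke^{-\eta(x-k\alpha)}$. After multiplication by $\sqrt{2\pi k\alpha(1-\alpha)}$, the $\mathrm{Bin}(k,\alpha)$ probabilities are uniformly bounded, and they tend to one uniformly for bounded $|x-k\alpha|$. Therefore
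$$
\mathbb Ef(S_2)=\frac{\rho^k\,\big(\Theta(k\alpha)+o(1)\big)}{\sqrt{2\pi k\alpha(1-\alpha)}},\qquad\Theta(t)=\sum_{x\in\mathbb Z}g(x-t).\tag{13}
$$

The function $\Theta$ is continuous and has period one. Put $z=(\eta+2\pi\mathrm i)/\lambda$. Substitution and integration by parts, using $f'(t)=(-t)^L/(1+t)$, give
$$
\int_0^1\Theta(t)e^{2\pi\mathrm it}dt
=\frac{u^z}\lambda\int_0^\infty f(t)\,t^{-z-1}dt
=\frac{(-1)^Lu^z}{\lambda z}\int_0^\infty\frac{t^{L-z}}{1+t}\,dt
=\frac{\pi u^z}{\lambda z\sin\pi z}\ne0 .
$$
Since $\alpha$ is not an integer, $\Theta(t+\alpha)-\Theta(t)$ is not identically zero.

**Step 3: the contradiction.** Subtract from $\Delta_k$ the finitely many terms $c\,\phi^k$ found above. The result is a sequence $(r_k)\in\mathcal S$. By (13), for some $c>0$,
$$
y_k=r_k/\rho^k=c\,k^{-1/2}\big(\Theta(k\alpha)+o(1)\big).
$$
Consequently,
$$
|y_{k+1}-y_k|=c\,k^{-1/2}\big(|\Theta(k\alpha+\alpha)-\Theta(k\alpha)|+o(1)\big).
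$$
Since $\alpha$ is irrational, $k\alpha$ is equidistributed modulo one. The last factor is therefore bounded away from zero on a set of integers of positive density. So $\sum_k|y_{k+1}-y_k|=\infty$, contrary to Lemma 11.

Thus (11) is impossible in every case, and the theorem follows. ∎

## Appendix E. Proof of Theorem 5

Let $\mu^\circ=(\nu^\circ)^\sharp$, let $v^\circ$ attain $\Gamma(\mu^\circ)$, and write $\zeta=\zeta_{v^\circ}$. For an integer $l\ge2$ and $z,z'\in\mathbb N^2$ with $|z|=|z'|\ge1$, consider
$$
\chi=\delta_{lz}-l\delta_z-\delta_{lz'}+l\delta_{z'} .
$$
Adding $\chi$ to $\Phi$ merges $l$ symbols with counts $z$, and splits one symbol with counts $lz'$ into $l$ equal parts. This preserves $d$, $n$, $m$ and the pooled histogram. It also preserves every $f$-divergence between the empirical distributions, because the summand of an $f$-divergence is homogeneous of degree one. A divergence test therefore gives the same output after adding any integer multiple of $\chi$.

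We claim that some such $\chi$ has $\int\ln\zeta\,d\chi\ne0$. Otherwise, for every $l$, the quantity $\frac1l\ln\zeta(lz)-\ln\zeta(z)$ depends only on $|z|$. Letting $l\to\infty$, the same is true of $\zeta(x,y)/\max_ja_j^xb_j^y$. For large $k$, a single index attains this maximum at all three points $(0,k)$, $(1,k-1)$ and $(2,k-2)$. Hence
$$
\zeta(1,k-1)^2=\zeta(0,k)\,\zeta(2,k-2).
$$
This is equality in the Cauchy–Schwarz inequality, so $a_j/b_j$ is constant. That contradicts $P\ne Q$ and proves the claim.

Fix such a $\chi$. Since $\mu^\circ$ has full support, $\mu_t=\mu^\circ+t\chi$ is a law with full support for small $|t|$. The ratio $\mu^\circ/\pi_s^\sharp$ depends only on $|z|$, so
$$
D(\mu_t\|\pi_s^\sharp)=D(\mu^\circ\|\pi_s^\sharp)+O(t^2).
$$
The minimizers $v_t$ in $\Gamma(\mu_t)$ are bounded, and they converge to $v^\circ$ by uniqueness. Therefore
$$
\Gamma(\mu_t)=\int\ln\zeta_{v_t}\,d\mu^\circ+t\int\ln\zeta_{v_t}\,d\chi\ \ge\ \Gamma(\mu^\circ)+t\int\ln\zeta\,d\chi+o(t).
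$$
Fix a small $t$ with the same sign as $\int\ln\zeta\,d\chi$. Then $J(\mu_t)<J(\mu^\circ)=sE_{\rm opt}$.

Now let $A$ be a sequence of level-$\varepsilon$ divergence tests. Section C.4 provides fingerprints $\mu_d\Rightarrow\mu^\circ$ satisfying (10). For large $d$, the laws $\mu_d+\lfloor td\rfloor\chi/d$ are fingerprints with the same acceptance probability, and they converge to $\mu_t$ in the sense $\Rightarrow$. Corollary 10(b) gives
$$
\overline E(A)\le J(\mu_t)/s<E_{\rm opt}.
$$
The choices of $\chi$ and $t$ did not depend on $A$ or $\varepsilon$. ∎

## Appendix F. Proof of Proposition 6

Here $E_0=-\frac12\ln(1-\gamma^2)=\ln\cosh\tau$. For $v=(v_1,-v_1)$,
$$
\zeta_v(x,y)=\frac{\cosh(v_1+\tau(x-y))}{(\cosh\tau)^{x+y}} .
$$
The function $L_k(v)$ is even and convex in $v_1$, so its minimum is at zero. With $c_k=-L_k(0)$, this gives
$$
J(\nu^\sharp)=D(\nu\|\pi_s)+\sum_k\nu(k)c_k .
$$
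Since $\mathbb E\,\zeta_0(\xi,k-\xi)=1$, Jensen's inequality gives $c_k\ge0$. Direct calculation gives $c_0=c_1=0$ and $c_2=-\frac12\ln(1-\gamma^4)$.

Let $\kappa(t)=\mathbb E\ln\cosh(\tau(U_t-U_t'))$, where $U_t,U'_t$ are independent with law $\pi_{t/2}$. The product formula for $\cosh$ and the identity $\ln(1+x^2/a^2)=2\int_0^\infty(1-\cos xu)e^{-au}\,du/u$ give
$$
\ln\cosh x=\int_0^\infty\frac{1-\cos xu}{u\sinh(\pi u/2)}\,du .
$$
Taking expectations,
$$
\kappa(t)=\int_0^\infty\frac{1-e^{-t(1-\cos\tau u)}}{u\sinh(\pi u/2)}\,du .
$$
Thus $\kappa$ is concave. For a Poisson mixture $\nu=\int\pi_t\,dG(t)$ with mean $s$,
$$
J(\nu^\sharp)\ge\sum_k\nu(k)c_k=sE_0-\int\kappa\,dG\ge sE_0-\kappa(s),
$$
with equality at $\nu=\pi_s$. This proves the formula for $E_{\rm opt}$. Keeping only the term $k=2$ in $sE_{\rm opt}=\sum_k\pi_s(k)c_k$ gives the lower bound.

Finally, if $s\le1$, take $\nu$ to be the Bernoulli law with mean $s$. Then
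$$
sE_{\rm perm}\le D(\nu\|\pi_s)=s+(1-s)\ln(1-s)\le s .
$$
Hence $E_{\rm perm}\le1$. ∎
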